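\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bPi}{{\bf \Pi}}
\newcommand{\bK}{{\bf K}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bN}{{\bf N}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bT}{{\bf T}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\R}{{\mathbb R}}

\begin{document}
\title{Necessary and sufficient conditions for\\ Edgeworth expansions in operator form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a real function of a homogeneous Markov chain with a stationary law, we determine when the joint law of the partial sum and the last state has an Edgeworth expansion with remainder $o(n^{-a/2})$, $a\ge1$, in the $L^\infty$ operator norm. Three conditions are together necessary and sufficient. The chain is uniformly ergodic in $L^\infty$. The function is centred and satisfies moment conditions of Ibragimov's type, of order $a+2$ under the stationary law and of order $a$ uniformly under the transition kernel. The spectral radius of the characteristic operator satisfies $r(\theta)<1$ for $\theta\ne0$ and $\theta^2(1-r(\theta))^{a-1}\to\infty$ as $|\theta|\to\infty$. Szewczak's theorems, which assume two-sided bounds on the kernel, are special cases.
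\end{abstract}

\section{Introduction}

Consider a homogeneous Markov chain $\xi_0,\xi_1,\ldots$ on a measurable space $({\mathbb S},{\mathcal S})$, with transition kernel $P(x,A)$ and a stationary distribution $\pi$. Fix a probability measure $\mu$ such that
\[
\mu P\ll\mu,\qquad \pi\ll\mu .
\]
The choice $\mu=\pi$ is always possible. These are our only standing assumptions on the chain. They ensure that
\[
(\bP g)(x)=\int g(y)P(x,{\rm d}y),\qquad (\bPi g)(x)=\pi g=\int g\,{\rm d}\pi
\]
are contractions of the complex space $L^\infty=L^\infty(\mu)$. We write $\|\cdot\|$ for the norm of this space and for the corresponding operator norm.

Let $f:{\mathbb S}\to\R$ be measurable, $X_j=f(\xi_j)$ and $S_n=X_1+\cdots+X_n$. For a given $\sigma>0$, the joint law of $S_n$ and $\xi_n$, as a function of the starting point, is described by the operators
\[
(\bK_{n,z}g)(x)=\E_x\big[g(\xi_n)\,1_{\{S_n<z\sigma\sqrt n\}}\big],\qquad z\in\R .
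\]
Szewczak (2008) expanded $\bK_{n,z}$ in powers of $n^{-1/2}$ with remainder $o(n^{-(k-2)/2})$ in operator norm. (His norm is taken over non-negative $g$, which makes no difference.) He assumed

\smallskip\noindent
Condition $(\Psi)$: {\it for some $0<\alpha\le\beta<\infty$ and each $A\in{\mathcal S}$, the bounds $\alpha\mu(A)\le P(\cdot,A)\le\beta\mu(A)$ hold $\mu$-a.e.}

\smallskip\noindent
He also assumed that $\int|f|^k{\rm d}\mu<\infty$ and that $\mu_f=\mu\circ f^{-1}$ satisfies Cram\'er's condition, or is non-lattice when $k=3$. His proof uses the spectral method of Nagaev (1957, 1961).

Many sufficient conditions for scalar expansions have been found since. Herv\'e and P\`ene (2010) and Fernando and P\`ene (2022) came within an $\varepsilon$ of the moment assumptions of the independent case, and P\`ene (2024) removed the $\varepsilon$. Fernando and Liverani (2021) obtained expansions of integer order $a\ge2$ when the characteristic operator has $a+2$ continuous derivatives and its $n$-th power is small at frequencies up to $n^{b}$, $b>(a-1)/2$. Dolgopyat and Hafouta (2023) treated bounded functionals of uniformly elliptic inhomogeneous chains. Hafouta, Pathirana and Williams (2026) need only a one-step minorization, and reach order $a$ for bounded functionals when the characteristic functions under the minorizing measures are at most $1-c|\theta|^{-\ell}$ in modulus, with $(a-1)\ell<2$.

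Necessary conditions are known mainly for independent summands. Ibragimov (1967) found the exact moment conditions, assuming Cram\'er's condition. Bickel and Robinson (1982) characterized expansions by the smoothness of the law of the sum. Bobkov (2018) related polynomial rates, up to logarithmic factors, to the behaviour of the characteristic function at infinity. In the dependent case Gou\"ezel (2010) gave necessary and sufficient conditions for limit theorems for Gibbs--Markov maps, including rates slower than $n^{-1/2}$.

Our aim is to characterize the operator expansion of each real order $a\ge1$, with no prior assumption on mixing, moments or smoothness. The characterization concerns homogeneous chains and the $L^\infty$ operator norm. Its necessity part fails for scalar expansions, as an example will show. Section 2 contains the statements. Section 3 studies the characteristic operator, first near zero and then on the whole line. The main results are proved in Section 4.

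\section{The main results}

Throughout, $a\ge1$ is a real number; Szewczak's theorems correspond to $a=k-2$. Let ${\mathfrak N}$ and ${\mathfrak n}$ be the standard normal distribution function and density. We say that the {\em operator expansion of order $a$} holds if, for some $\sigma>0$,
\begin{equation}\label{E}
\sup_{z\in\R}\Big\|\bK_{n,z}-\sum_{0\le m\le a}n^{-m/2}\bA_{m,z}\Big\|=o(n^{-a/2}),
\end{equation}
where $\bA_{0,z}={\mathfrak N}(z)\bPi$ and, for $m\ge1$, $\bA_{m,z}/{\mathfrak n}(z)$ is some polynomial in $z$ whose coefficients are bounded operators on $L^\infty$. Clearly (\ref{E}) determines $\sigma$ and the $\bA_{m,z}$.

The characteristic operator is $\bP_\theta g=\bP(e^{i\theta f}g)$, so that $(\bP_\theta^ng)(x)=\E_x[e^{i\theta S_n}g(\xi_n)]$. Let $r(\theta)$ be its spectral radius on $L^\infty$, and put $\varphi(\theta)=\pi(e^{i\theta f})$.

Let $\Lambda$ stand for either $\pi$ or $\bP$; in the first case $\|\cdot\|$ means the modulus. For $b>0$ we say that $\Lambda$ has {\em property $M(b)$} if
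\[
\|\Lambda 1_{\{|f|>t\}}\|=o(t^{-b}),\qquad t\to\infty,
\]
and, in case $b$ is an integer, $\Lambda(f^b1_{\{|f|\le t\}})$ converges in norm as $t\to\infty$. Our three conditions are the following.
\begin{itemize}
\item[(U)] $\|\bP^n-\bPi\|\to0$.
\item[(M)] $\pi$ has property $M(a+2)$, $\pi f=0$, and $\bP$ has property $M(a)$.
\item[(D)] $r(\theta)<1$ for $\theta\ne0$, and $\theta^2(1-r(\theta))^{a-1}\to\infty$ as $|\theta|\to\infty$.
\end{itemize}
For $a=1$ the second part of (D) is void.

We shall see that under (U) and (M) the operator $\bP_\theta$ has, for small $\theta$, a simple leading eigenvalue $\lambda(\theta)$ with eigenprojection $\bPi_\theta$, and that
\begin{equation}\label{taylor}
\ln\lambda(\theta)=\sum_{2\le j\le a+2}\frac{(i\theta)^j}{j!}\gamma_j+o(|\theta|^{a+2}),\qquad
\bPi_\theta=\sum_{0\le j\le a}\frac{(i\theta)^j}{j!}\bPi^{(j)}+o(|\theta|^a).
\end{equation}
Moreover,
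\begin{equation}\label{sigma}
\gamma_2=\E_\pi X_0^2+2\sum_{j\ge1}\E_\pi X_0X_j .
\end{equation}
If $\sigma^2=\gamma_2>0$, define polynomials ${\bf U}_m$ by the identity of power series in $h$
\begin{equation}\label{U}
\exp\Big\{\sum_{1\le j\le a}\frac{\gamma_{j+2}\,x^{j+2}h^j}{(j+2)!\,\sigma^{j+2}}\Big\}
\sum_{0\le j\le a}\frac{x^jh^j}{j!\,\sigma^j}\bPi^{(j)}=\sum_{m\ge0}h^m{\bf U}_m(x).
\end{equation}

\begin{theorem}\label{t1}
Let $a\ge1$. The operator expansion of order $a$ holds if and only if {\rm(U)}, {\rm(M)} and {\rm(D)} hold. In that case $\sigma^2=\gamma_2$ and $\bA_{m,z}={\bf U}_m(-{\rm d}/{\rm d}z)\,{\mathfrak N}(z)$.
\end{theorem}

The coefficients are thus the ones found by Szewczak. For instance,
\[
\bA_{1,z}={\mathfrak n}(z)\Big(\frac{\gamma_3}{6\sigma^3}(1-z^2)\bPi-\frac1\sigma\bPi^{(1)}\Big).
\]
Positivity of $\gamma_2$ need not be assumed, since it follows from the three conditions. Lemma \ref{ld} below expresses the order of magnitude of $1-r(\theta)$ through the stationary law of $(\xi_0,\xi_1)$. Under a one-step minorization the law of $X_0$ is enough.

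\begin{theorem}\label{t2}
Let $a\ge1$.

{\rm(i)} Suppose there are $\alpha>0$ and a probability measure $\nu$ such that $P(\cdot,A)\ge\alpha\nu(A)$ $\mu$-a.e.\ for each $A\in{\mathcal S}$. Then the operator expansion of order $a$ holds if and only if {\rm(M)} holds and
\begin{equation}\label{Dphi}
|\varphi(\theta)|<1\ \ (\theta\ne0),\qquad \theta^2(1-|\varphi(\theta)|)^{a-1}\to\infty\ \ (|\theta|\to\infty).
\end{equation}

{\rm(ii)} Under Condition $(\Psi)$ it holds if and only if $\pi$ has property $M(a+2)$, $\pi f=0$, and {\rm(\ref{Dphi})} holds with $\varphi$ replaced by the characteristic function $\widehat\mu_f$ of $\mu_f$.
\end{theorem}

Part (ii) contains Theorems 1 and 2 of Szewczak (2008). For integer orders there is a simpler version of the moment condition.

\begin{corollary}\label{c1}
Let $k\ge3$ be an integer and $a=k-2$. Conditions {\rm(U)} and {\rm(D)}, together with
\begin{equation}\label{simple}
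\pi|f|^k<\infty,\qquad \pi f=0,\qquad \lim_{t\to\infty}\big\|\bP(|f|^{k-2}1_{\{|f|>t\}})\big\|=0,
\end{equation}
are sufficient for the operator expansion of order $k-2$. For even $k$ they are also necessary.
\end{corollary}

For a finite chain only an arithmetic condition remains. The threshold $N-1$ below is the one known for independent variables with $N$ atoms (Dolgopyat and Fernando, 2023).

\begin{corollary}\label{c2}
Let ${\mathbb S}=\{1,\ldots,N\}$, $N\ge3$, let the transition matrix be strictly positive, and let $\pi f=0$. The operator expansion of order $a>1$ holds if and only if
\[
y^{1/(a-1)}\max_j{\rm dist}\big(y(f(j)-f(1)),{\mathbb Z}\big)\to\infty,\qquad y\to\infty .
\]
For almost every centred $f$ it holds for all $1\le a<N-1$. It holds for no $f$ when $a=N-1$.
\end{corollary}

We end this section with two examples. The first isolates the condition on $\bP$ in (M). Let ${\mathbb S}=\R\times\{2,3,\ldots\}$, $f(y,j)=y$ and $P((y,j),\cdot)=\nu_j\otimes q$, where
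\[
q_j=2^{1-j},\qquad \nu_j=(1-p_j)\,{\mathcal N}(0,1)+p_j(\delta_j+\delta_{-j})/2,\qquad p_j\le1/2 .
\]
Take $\mu=\pi=(\sum q_j\nu_j)\otimes q$. Theorem \ref{t2}(i) applies with $\alpha=1/2$. Under $\pi$ the function $f$ is centred, has all moments and satisfies Cram\'er's condition. If $p_j=j^{-a}/\ln(j+1)$, the expansion of order $a$ holds, although $\|\bP|f|^b\|=\infty$ for every $b>a$. If $p_j=j^{-a}$ it fails, although $\|\bP|f|^a\|<\infty$.

The second example shows that the converse depends on the operator form. Let $(Y_n)$ and $(Z_n)$ be independent i.i.d.\ sequences, where $Y_n$ is standard normal and $\E|Z_n|^b<\infty$ exactly for $b\le a$. Put $\xi_n=(Y_n,Z_n,Z_{n-1})$ and $X_n=Y_n+Z_n-Z_{n-1}$. Then $\bP^2=\bPi$, and by Taylor's formula
\[
\Prob_\pi[S_n<z\sqrt n\,]=\E\,{\mathfrak N}\big(z-(Z_1-Z_0)/\sqrt n\big)
\]
has a scalar expansion with remainder $o(n^{-a/2})$. Yet $\pi|f|^b=\infty$ for every $b>a$.

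\section{Characteristic operator}

From now on $\E$ and $\Var$ refer to the stationary chain, and $\|\cdot\|_p$ is the $L^p$ norm for $\pi$ or $\Prob_\pi$. The letters $C,c$ denote positive constants which do not depend on $n,\theta,t$ and may change from line to line.

Let $u$ be defined near $0$, with values in a Banach space. We write $u\in\cP^b$ if $u(\theta)=p(\theta)+o(|\theta|^b)$ for a polynomial $p$ with $p(0)=u(0)$, and we put $\cP^{b-}=\bigcap_{0<b'<b}\cP^{b'}$. These classes are preserved by sums, bounded bilinear products and composition with analytic maps. For any bounded bilinear product,
\begin{equation}\label{gain}
u,v\in\cP^{a-},\quad u(0)=0,\quad v(0)=0\quad\Longrightarrow\quad uv\in\cP^{(a+1)-}.
\end{equation}
Indeed, for $b<a$ the product is a polynomial plus $O(|\theta|^{b+1}+|\theta|^{2b})$, and $2a\ge a+1$. We also use the elementary bound
\begin{equation}\label{exp}
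\Big|e^{ix}-\sum_{0\le j<b}\frac{(ix)^j}{j!}\Big|\le2|x|^b,\qquad b>0 .
\end{equation}
We say that $R_n(t)$ {\em converges weakly} to $q(t)$ if $\int\psi R_n\,{\rm d}t\to\int\psi q\,{\rm d}t$ in norm for every $\psi\in C_c^\infty(\R)$.

The first lemma is a vector-valued form of arguments of Pitman (1956) and Ibragimov (1967).

\begin{lemma}\label{ltail}
Let $\Lambda$ be $\pi$ or $\bP$, let $u(\theta)=\Lambda e^{i\theta f}$, and suppose that $T(t)=\|\Lambda1_{\{|f|>t\}}\|\to0$. For $b>0$ the following are equivalent:
\begin{itemize}
\item[\rm(a)] $\Lambda$ has property $M(b)$;
\item[\rm(b)] $u\in\cP^b$;
\item[\rm(c)] for some polynomial $p$, $n^{b/2}(u-p)(t/\sqrt n)$ converges weakly to a polynomial.
\end{itemize}
In particular, $u\in\cP^{b-}$ if and only if $\|\Lambda|f|^{b'}\|<\infty$ for all $0<b'<b$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{ltail}]
Since $T(t)\to0$, the function $u$ is continuous. Suppose first that $T(t)=o(t^{-b})$. Splitting the range of $|f|$ dyadically gives
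\[
\|\Lambda(|f|^j1_{\{|f|>t\}})\|=o(t^{j-b})\ \ (j<b),\qquad
\|\Lambda(|f|^j1_{\{|f|\le t\}})\|=o(t^{j-b})\ \ (j>b).
\]
Let $H$ be smooth and bounded. Taylor's formula on $\{|f|\le1/h\}$ then yields, as $h\downarrow0$,
\begin{equation}\label{H}
\Lambda H(hf)=\sum_{0\le j<b}\frac{H^{(j)}(0)}{j!}h^j\Lambda f^j
+\frac{H^{(b)}(0)}{b!}h^b\Lambda(f^b1_{\{|f|\le1/h\}})+o(h^b),
\end{equation}
where the middle term is present only for integer $b$. Taking $H(x)=e^{\pm ix}$ shows that (a) implies (b). Clearly (b) implies (c).

Assume (c), with limit $q$. Replacing $(t,n)$ by $(2t,4n)$ shows that $q(2t)=2^bq(t)$. So $q$ is zero or a monomial of degree $b$, and after adding it to $p$ we may assume $q=0$. Write $p(\theta)=\sum p_j\theta^j$. For $H(x)=\int\psi(t)e^{itx}{\rm d}t$ with $\psi\in C_c^\infty$ we get
\begin{equation}\label{H2}
\Lambda H(f/\sqrt n)=\sum_{0\le j\le b}p_j\,i^{-j}H^{(j)}(0)\,n^{-j/2}+o(n^{-b/2}),
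\end{equation}
and $p_0=1$ by the continuity of $u$. Let $H_0$ be the Fourier transform of an even probability density in $C_c^\infty$. Then $1-H_0\ge0$, and $1-H_0(x)\ge c$ for $|x|\ge1$. Take an integer $l>b/2$. The function $H=1-(1-H_0)^l$ is admissible in (\ref{H2}), with $H(0)=1$ and $H^{(j)}(0)=0$ for $1\le j\le b$. Hence
\[
c^l\,T(\sqrt n)\le\|\Lambda(1-H_0(f/\sqrt n))^l\|=o(n^{-b/2}),
\]
so $T(t)=o(t^{-b})$ and (\ref{H}) is available. If $b$ is an integer, choose $\psi$ with $H^{(j)}(0)=0$ for $j<b$ and $H^{(b)}(0)\ne0$. Comparing (\ref{H}) with (\ref{H2}) shows that $\Lambda(f^b1_{\{|f|\le t\}})$ converges along $t=\sqrt n$. Since $(n+1)^{b/2}T(\sqrt n)\to0$, it converges as $t\to\infty$.
\end{proof}

The next two lemmas are used in both directions of Theorem \ref{t1}. They assume (U) and
\begin{equation}\label{T}
\|\bP|f|^b\|<\infty\qquad\mbox{for all }0<b<a .
\end{equation}
Under (U) the spectral radius of $\bP-\bPi$ is less than one, because $(\bP-\bPi)^n=\bP^n-\bPi$. Thus $\bZ=({\bf I}-\bP+\bPi)^{-1}=\sum_{j\ge0}(\bP-\bPi)^j$ exists, $\bZ1=1$ and $\pi\bZ=\pi$. The decomposition (\ref{dec}) below is Nagaev's; compare Lemma 1 of Szewczak (2008).

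\begin{lemma}\label{lpert}
Assume {\rm(U)} and {\rm(\ref{T})}. There are $\delta>0$ and $0<\kappa<1$ such that for $|\theta|\le\delta$ and $n\ge1$
\begin{equation}\label{dec}
\begin{gathered}
\bP_\theta^n=\lambda(\theta)^n\bPi_\theta+\bN_n(\theta),\\
\|\bN_n(\theta)\|\le C\kappa^n,\qquad \|\bN_n(\theta)-(\bP^n-\bPi)\|\le C\kappa^n|\theta|^{1/2}.
\end{gathered}
\end{equation}
Here $\lambda(\theta)$ is a simple eigenvalue with eigenprojection $\bPi_\theta$, both are continuous and belong to $\cP^{a-}$, and $r(\theta)=|\lambda(\theta)|$. Moreover:
\begin{itemize}
\item[\rm(a)] $\lambda-\varphi$ and $\tau(\theta)=\pi\bPi_\theta1$ belong to $\cP^{(a+1)-}$, and $\lambda(\theta)-\varphi(\theta)=o(\theta)$;
\item[\rm(b)] if $\pi|f|^b<\infty$ for all $0<b<a+1$, then $\bPi_\theta-\bZ\bP_\theta\bPi\in\cP^{(a+1)-}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lpert}]
By (\ref{exp}) and (\ref{T}), $\bP_\theta\in\cP^{a-}$ and $\|\bP_\theta-\bP_{\theta'}\|\le C|\theta-\theta'|^{1/2}$. Choose $\kappa<1$ larger than the spectral radius of $\bP-\bPi$. Every operator close enough to $\bP$ has one simple eigenvalue near $1$ and the rest of its spectrum in $|\zeta|<\kappa$. This eigenvalue and its Riesz projection depend analytically on the operator. Writing $\bN_n(\theta)$ as the Cauchy integral of $\zeta^n(\zeta-\bP_\theta)^{-1}$ over $|\zeta|=\kappa$ and using the resolvent identity, we obtain all the assertions preceding (a).

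Put $\bV=\bP_\theta-\bP$, $v=\bPi_\theta1/\tau(\theta)$ and $\ell=\pi\bPi_\theta$. These belong to $\cP^{a-}$ and equal $0$, $1$ and $\pi$ at $\theta=0$. We have $\pi v=\ell v=1$, and $\bPi_\theta$ is the operator $v\otimes\ell:g\mapsto\ell(g)v$. From these relations and from $\bP_\theta v=\lambda v$, $\ell\bP_\theta=\lambda\ell$ we get
\begin{align}
\lambda-\varphi&=\pi\bV(v-1),\qquad\quad 1-\tau=(\ell-\pi)(v-1),\label{id1}\\
\bZ^{-1}(v-1)&=\bP_\theta1-\lambda+(\bV+1-\lambda)(v-1),\label{id2}\\
\ell\,\bZ^{-1}&=\tau\pi+\pi(\bV+1-\lambda)+(\ell-\pi)(\bV+1-\lambda).\label{id3}
\end{align}
Part (a) follows from (\ref{id1}), (\ref{gain}) and the fact that $\bV$ and $v-1$ are $O(|\theta|^{3/4})$.

Under the assumption of (b), the functional $\pi\bV:g\mapsto\pi((e^{i\theta f}-1)g)$ belongs to $\cP^{(a+1)-}$. So do $\varphi$ and, by (a), $\lambda$. Now (\ref{id2}), (\ref{id3}) and (\ref{gain}) show that $v-\bZ\bP_\theta1$ and $\ell$ belong to $\cP^{(a+1)-}$. It remains to apply (\ref{gain}) to the last term of
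\[
\bPi_\theta=v\otimes\pi+1\otimes(\ell-\pi)+(v-1)\otimes(\ell-\pi).\qedhere
\]
\end{proof}

Condition (\ref{T}) gives an expansion of $\bP_\theta$ only below order $a$, whereas we need $\lambda$ to order $a+2$. The next lemma shows that $\lambda-\varphi$ is smoother than the stationary moments alone make $\varphi$. Comparing $\lambda$ with $\varphi$ beyond the available moments, and bootstrapping from the comparison, is an idea that Gou\"ezel (2010) used for Gibbs--Markov maps.

\begin{lemma}\label{leig}
Assume {\rm(U)} and {\rm(\ref{T})}. Let $a+1\le s<\infty$ and let $\pi|f|^b<\infty$ for all $0<b<s$. Then $\lambda-\varphi\in\cP^{(s+a/s)-}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{leig}]
Fix $b$ with $s<b<s+a/s$, so that $1<b-1<s$. Choose $0<a'<a$ and $b-1<s'<s$ with $s'+a'/s'>b$. Put $U=1+|X_0|$ and $W=1+|S_n|$. Minkowski's inequality gives $\E W^{s'}\le Cn^s$. By (\ref{T}), $\E[W^{a'}\mid\xi_0]\le Cn^{a'+1}$, and so $\E U^{s'}W^{a'}\le Cn^s$. H\"older's inequality between these two bounds gives $\E U^yW^{s'-y+ya'/s'}\le Cn^s$ for $0\le y\le s'$. Therefore
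\begin{equation}\label{mixed}
\E\,U^yW^{b-y}\le Cn^s,\qquad 1\le y\le b-1 .
\end{equation}
The same bound holds for independent copies of $U$ and $W$, because $b-1<s$.

Let $\varphi_n(\theta)=\E e^{i\theta S_n}$. By stationarity,
\[
D_n:=\varphi_{n+1}-\varphi\varphi_n=\E\big[(e^{i\theta X_0}-1)(e^{i\theta S_n}-1)\big]-(\varphi-1)(\varphi_n-1).
\]
Expand $e^{i\theta X_0}-1$ by (\ref{exp}) with exponent $b-1$. Its remainder, multiplied by $|e^{i\theta S_n}-1|$, is at most $2|\theta|^bU^{b-1}W$. In the term containing $X_0^j$, $1\le j<b-1$, expand $e^{i\theta S_n}-1$ with exponent $b-j$. Treat $(\varphi-1)(\varphi_n-1)$ in the same way, using independent copies. By (\ref{mixed}), $D_n$ is a polynomial of degree less than $b$, divisible by $\theta^2$ and with coefficients $O(n^s)$, plus $O(n^s|\theta|^b)$.

For $|\theta|\le c/n$ we have $|1-\varphi_n|\le n|\theta|\,\pi|f|\le1/2$. Using (\ref{exp}) and the geometric series, we see that on this interval $1/\varphi_n$ is a polynomial of degree less than $b-1$ with coefficients $O(n^C)$, plus $O(n^C|\theta|^{b-1})$. By (\ref{dec}), $\varphi_{n+1}=\lambda\varphi_n+O(\kappa^n)$, that is, $(\lambda-\varphi)\varphi_n=D_n+O(\kappa^n)$. Hence there are polynomials $p_n$ of degree less than $b$ such that
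\begin{equation}\label{pn}
\lambda(\theta)-\varphi(\theta)=p_n(\theta)+O(n^C|\theta|^b+\kappa^n),\qquad|\theta|\le c/n .
\end{equation}

Put $h_n=\kappa^{n/b}$. For large $n$, (\ref{pn}) gives $p_{n+1}-p_n=O(n^Ch_n^b)$ on $[-h_n,h_n]$. All norms on polynomials of degree less than $b$ are equivalent, so the coefficient of $\theta^j$ in $p_{n+1}-p_n$ is $O(n^Ch_n^{b-j})$. Thus $p_n$ converges to a polynomial $p$, and the coefficients of $p-p_n$ obey the same bounds. For $h_{n+1}<|\theta|\le h_n$ we conclude that
\[
\lambda(\theta)-\varphi(\theta)-p(\theta)=O(n^Ch_n^b)=O\big(|\theta|^b\ln^C(1/|\theta|)\big).
\]
Since $b$ can be arbitrarily close to $s+a/s$, the lemma follows.
\end{proof}

We can now describe the iterates near zero.

\begin{theorem}\label{t3}
Assume {\rm(U)} and {\rm(M)}. Then {\rm(\ref{taylor})} and {\rm(\ref{sigma})} hold, and $\gamma_2\ge0$. If $\sigma^2=\gamma_2>0$ and $\delta$ is small enough, then $r(\theta)\le e^{-\sigma^2\theta^2/4}$ for $|\theta|\le\delta$, and
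\[
\int_{|t|\le\delta\sigma\sqrt n}\Big\|\bP^n_{t/(\sigma\sqrt n)}-e^{-t^2/2}\Big(\sum_{0\le m\le a}\frac{{\bf U}_m(it)}{n^{m/2}}+\bP^n-\bPi\Big)\Big\|\frac{{\rm d}t}{|t|}=o(n^{-a/2}).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t3}]
By Lemma \ref{ltail}, $\varphi\in\cP^{a+2}$, $\bP_\theta1\in\cP^a$, and (\ref{T}) holds. Lemma \ref{leig} with $s=a+2$ gives $\lambda\in\cP^{a+2}$, and Lemma \ref{lpert}(b) gives $\bPi_\theta\in\cP^a$. Since $\pi f=0$, Lemma \ref{lpert}(a) gives $\lambda=1+o(\theta)$. This proves (\ref{taylor}). Because $\bP_{-\theta}\bar g=\overline{\bP_\theta g}$, the $\gamma_j$ are real and the $\bPi^{(j)}$ preserve real functions. Also $\gamma_2\ge0$, since $|\lambda|\le1$.

Let $\bP f$ denote the limit in $L^\infty$ of $\bP(f1_{\{|f|\le t\}})$. By (\ref{H}) and (\ref{id2}), $v-1=i\theta\bZ\bP f+o(\theta)$. Hence (\ref{id1}) gives $\lambda-\varphi=-\theta^2\pi(f\,\bZ\bP f)+o(\theta^2)$. As $\bZ\bP f=\sum_{j\ge1}\bP^jf$, we obtain (\ref{sigma}).

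Let $\sigma>0$ and put $L(y)=y^{-2}\ln\lambda(y/\sigma)+1/2$, $L(0)=0$. Then $L\in\cP^a$ and $L(y)=O(y)$. Choose $\delta$ so that $|L(y)|\le1/4$ for $|y|\le\delta\sigma$. This gives the bound on $r$. With $y=t/\sqrt n$ and $l=\lfloor a\rfloor+1$,
\[
\lambda(y/\sigma)^n\,\bPi_{y/\sigma}=e^{-t^2/2}\sum_{0\le j<l}\frac{t^{2j}}{j!}L(y)^j\bPi_{y/\sigma}+O\big(t^{2l}|y|^le^{-t^2/4}\big).
\]
Each function $L(y)^j\bPi_{y/\sigma}$ belongs to $\cP^a$. Inserting their expansions and comparing with (\ref{U}), we get
\[
\Big\|\lambda(y/\sigma)^n\bPi_{y/\sigma}-e^{-t^2/2}\sum_{0\le m\le a}\frac{{\bf U}_m(it)}{n^{m/2}}\Big\|\le\epsilon(y)\,\frac{|t|^a}{n^{a/2}}\,(1+t^2)^le^{-t^2/4},
\]
where $\epsilon$ is bounded and $\epsilon(y)\to0$ as $y\to0$. By dominated convergence, the integral of the right side against ${\rm d}t/|t|$ is $o(n^{-a/2})$. Finally, (\ref{dec}) gives
\[
\|\bN_n(y/\sigma)-e^{-t^2/2}(\bP^n-\bPi)\|\le C\kappa^n|t|^{1/2},
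\]
and the contribution of this term is exponentially small.
\end{proof}

We turn to frequencies away from zero. Put
\begin{equation}\label{d}
d(\theta)=\inf_{u,\omega}\E\big|e^{i\theta X_1}u(\xi_1)-\omega u(\xi_0)\big|^2,
\end{equation}
where $u$ runs over measurable functions with $|u|\equiv1$, and $\omega$ over complex numbers of modulus one. This is a quantitative form of the usual non-arithmeticity condition (see Herv\'e and P\`ene, 2010). It plays the part that the structure constants of Dolgopyat and Sarig (2023) play for uniformly elliptic chains.

Conjugating and multiplying the pairs $(u,\omega)$, and taking $u=1$, we find that
\begin{equation}\label{sub}
d(-\theta)=d(\theta),\quad \sqrt{d(\theta+\theta')}\le\sqrt{d(\theta)}+\sqrt{d(\theta')},\quad d(\theta)\le2(1-|\varphi(\theta)|).
\end{equation}
In particular $d$ is continuous and $d\le2$. The next lemma needs neither ellipticity nor moments.

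\begin{lemma}\label{ld}
Assume {\rm(U)}. For all $\theta\in\R$ and $n\ge1$,
\[
\|\bP_\theta^n\|\le Ce^{-cnd(\theta)},\qquad c\,d(\theta)\le1-r(\theta)\le C\,d(\theta).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{ld}]
Since $\pi\ll\mu$, the norm of $\bP^n-\bPi$ on $L^\infty(\pi)$ decays exponentially. On $L^1(\pi)$ it is at most $2$, so by the Riesz--Thorin theorem it decays exponentially on $L^2(\pi)$ too. Fix $m\ge1$ such that $\bP^m-\bPi$ has norm at most $1/2$ on both $L^\infty$ and $L^2(\pi)$. For $g,h\in L^2(\pi)$ we then have
\begin{equation}\label{poinc}
\E|g(\xi_m)-h(\xi_0)|^2\ge\Var\,g+\Var\,h-\sqrt{\Var\,g\,\Var\,h}\ge\tfrac12\Var\,g .
\end{equation}

{\em Upper bound for the iterates.} Let $\|g_0\|_2=1$, $g_j=\bP_\theta^jg_0$ and $\varepsilon^2=1-\|g_{m+1}\|_2^2$. For $j+l\le m+1$,
\begin{equation}\label{mart}
\|e^{i\theta S_l}g_j(\xi_l)-g_{j+l}(\xi_0)\|_2^2=\|g_j\|_2^2-\|g_{j+l}\|_2^2\le\varepsilon^2 .
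\end{equation}
Pass to moduli with $(j,l)=(0,m)$. By (\ref{poinc}), $\Var|g_0|\le2\varepsilon^2$, so
\[
\big\||g_0|-1\big\|_2^2=2(1-\pi|g_0|)\le2\Var|g_0|\le4\varepsilon^2 .
\]
Using (\ref{mart}) with $j=0$ again, we get $\||g_l|-1\|_2\le3\varepsilon$ for $l\le m+1$. Let $u_j=g_j/|g_j|$, with $u_j=1$ where $g_j=0$. Then $\|u_j-g_j\|_2\le3\varepsilon$, and therefore
\begin{equation}\label{seven}
\|e^{i\theta S_l}u_j(\xi_l)-u_{j+l}(\xi_0)\|_2\le7\varepsilon,\qquad j+l\le m+1 .
\end{equation}
Dividing the relations for $(j,l)=(1,m)$ and $(0,m)$ eliminates $S_m$:
\[
\|(u_1\bar u_0)(\xi_m)-(u_{m+1}\bar u_m)(\xi_0)\|_2\le14\varepsilon .
\]
By (\ref{poinc}), for a suitable $\omega$ of modulus one,
\[
\|u_1-\omega u_0\|_2^2=2\big(1-|\pi(u_1\bar u_0)|\big)\le2\Var(u_1\bar u_0)\le(28\varepsilon)^2 .
\]
Together with (\ref{seven}) for $(j,l)=(0,1)$, this gives $d(\theta)\le(35\varepsilon)^2$. So the squared norm of $\bP_\theta^{m+1}$ on $L^2(\pi)$ is at most $1-d(\theta)/35^2$, and the norm of $\bP_\theta^n$ there is at most $Ce^{-cnd(\theta)}$.

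For $g\in L^\infty$ we have $|\bP_\theta^mg|\le\bP^m|g|\le\|g\|_2+\|g\|/2$. Hence
\[
\|\bP_\theta^{(j+1)m}\|\le Ce^{-cjmd(\theta)}+\tfrac12\|\bP_\theta^{jm}\| .
\]
Decrease $c$ so that $e^{-2cm}\ge3/4$. Since $d\le2$, iteration gives the first assertion. It follows that $r\le e^{-cd}$, and so $1-r\ge cd$ with a smaller $c$.

{\em Lower bound for $r$.} Let $\eta>d(\theta)$, and choose $u,\omega$ for which the expectation in (\ref{d}) is less than $\eta$. Let $Y_j$ be the principal argument of $\bar\omega e^{i\theta X_j}u(\xi_j)\bar u(\xi_{j-1})$. Then $\E Y_j^2\le4\eta$. The variable $Y_j$ is a fixed function of $(\xi_{j-1},\xi_j)$, so the exponential decay in $L^2(\pi)$ gives $\Var(Y_1+\cdots+Y_n)\le C_0n\eta$, where $C_0$ depends only on the chain.

Put $\varepsilon=1/30$ and $n=\lfloor\varepsilon^2/(C_0\eta)\rfloor$. There is $\eta_0>0$, independent of $\theta$, such that $\eta<\eta_0$ implies $n\ge1$ and $\|\bP^n-\bPi\|\le\varepsilon$. For such $\eta$ define
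\[
W=\exp\Big\{i\sum_{j=1}^n(Y_j-\E Y_j)\Big\},\qquad(\bT g)(x)=\E_x[Wg(\xi_n)] .
\]
Up to a constant factor of modulus one, $\bT g$ equals $\bar u\,\bP_\theta^n(ug)$. So $\bT$ has spectral radius $r(\theta)^n$. Since $\E|W-1|\le\varepsilon$,
\[
\|\bT g-\pi g\|_1\le2\varepsilon\|g\|,\qquad\|\bT g\|\le\|g\|_1+\varepsilon\|g\| .
\]
Consider the set of $g$ with $\|g\|\le3|\pi g|$ and $\|g\|_1\le2|\pi g|$. For such $g$,
\[
|\pi\bT g|\ge0.8\,|\pi g|,\qquad\|\bT g\|_1\le1.2\,|\pi g|,\qquad\|\bT g\|\le2.1\,|\pi g| .
\]
Thus $\bT$ preserves this set, which contains $1$, and $|\pi\bT^j1|\ge0.8^j$ for all $j$. Hence $r(\theta)^n\ge0.8$, so $1-r(\theta)\le1/n\le C\eta$. Letting $\eta\downarrow d(\theta)$ proves $1-r(\theta)\le Cd(\theta)$ when $d(\theta)<\eta_0$. Otherwise this bound is trivial.
\end{proof}

Subadditivity keeps the near-zeros of $d$ far apart. This is why (D) suffices with no logarithmic margin.

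\begin{lemma}\label{lint}
Assume {\rm(U)} and {\rm(D)}, and suppose that $1-r(\theta)\ge c\theta^2$ for $|\theta|\le\delta$. Then for all $R>\delta$ and $c_0>0$,
\[
\int_\delta^{Rn^{(a-1)/2}}e^{-c_0nd(\theta)}\frac{{\rm d}\theta}{\theta}=o(n^{-a/2}).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lint}]
By Lemma \ref{ld}, the hypotheses hold with $d$ in place of $1-r$. For $y>0$ put
\[
B_n(y)=\{\theta\in[\delta,Rn^{(a-1)/2}]:d(\theta)\le y/n\},\qquad J_n(y)=\int_{B_n(y)}\frac{{\rm d}\theta}\theta .
\]
The integral in the lemma equals $\int_0^\infty c_0e^{-c_0y}J_n(y)\,{\rm d}y$.

For fixed $y$, the set $B_n(y)$ is empty when $n$ is large. Otherwise there would be $\theta_n\in B_n(y)$ along a subsequence. Since $d$ is continuous and positive off zero, $\theta_n\to\infty$. But $\theta_n^2d(\theta_n)^{a-1}\le R^2y^{a-1}$, contrary to (D).

It remains to dominate $n^{a/2}J_n$. There is $c_1>0$ such that $|\theta|\,d(\theta)^{(a-1)/2}\ge c_1$ for $|\theta|\ge\delta$. Put $\Delta=c_1(n/(4y))^{(a-1)/2}$. Every point of $B_n(y)$ is at least $\Delta$. By (\ref{sub}), the difference $\theta$ of two such points satisfies $d(\theta)\le4y/n$. So either $|\theta|\ge\Delta$, or $|\theta|\le\delta$ and then $|\theta|\le C\sqrt{y/n}$. Consequently each interval $[j\Delta,(j+1)\Delta)$, $j\ge1$, meets $B_n(y)$ in a set of diameter at most $C\sqrt{y/n}$, and at most $Rn^{(a-1)/2}/\Delta$ of these intervals meet it. Therefore
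\[
J_n(y)\le CRn^{(a-1)/2}\Delta^{-2}\sqrt{y/n}\le CR\,y^{a-1/2}n^{-a/2}.
\]
Dominated convergence completes the proof.
\end{proof}

\section{Proofs}

We write $\bG_n(z)=\sum_{0\le m\le a}n^{-m/2}\bA_{m,z}$ and $\widehat\bG_n(t)=\int e^{itz}\bG_n'(z)\,{\rm d}z$.

\begin{proof}[Proof of Theorem \ref{t1}, sufficiency]
Assume (U), (M) and (D). If $\gamma_2=0$, then $1-r(\theta)=o(\theta^2)$, and so $d(\theta)=o(\theta^2)$. By (\ref{sub}), $d(\theta)\le l^2d(\theta/l)\to0$ as $l\to\infty$, for every $\theta$. Lemma \ref{ld} then gives $r\equiv1$, contrary to (D). Hence $\sigma^2=\gamma_2>0$.

Define $\bA_{m,z}$ as in the theorem. These operators have the required form, because ${\bf U}_0=\bPi$ and ${\bf U}_m(0)=0$ for $m\ge1$. Also $\widehat\bG_n(t)=e^{-t^2/2}\sum_{m\le a}n^{-m/2}{\bf U}_m(it)$.

We use Esseen's inequality (Petrov, 1975, Ch.~V, Th.~2). Let $F$ be bounded and non-decreasing, let $G$ be real, differentiable and of bounded variation, and let $F(\pm\infty)=G(\pm\infty)$. Then, with an absolute constant $C$ and for every $T>0$,
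\[
\sup|F-G|\le C\int_{-T}^T|\widehat F(t)-\widehat G(t)|\frac{{\rm d}t}{|t|}+\frac CT\sup|G'|,
\]
where hats denote Fourier--Stieltjes transforms. Fix $0\le g\le1$ and $R>\delta$, and apply this to
\[
F(z)=(\bK_{n,z}g)(x),\quad G(z)=\big(\bG_n(z)g+{\mathfrak N}(z)(\bP^n-\bPi)g\big)(x),\quad T=R\sigma n^{a/2}.
\]
Here we fix versions of the finitely many functions of $x$ that occur in $G$. The transforms are continuous in $t$, both for each $x$ and in operator norm. So outside a single $\mu$-null set, $|\widehat F(t)-\widehat G(t)|$ is bounded for all $t$ by the norm appearing in Theorem \ref{t3}, and $\sup|G'|\le C$.

The range $|t|\le\delta\sigma\sqrt n$ contributes $o(n^{-a/2})$ by Theorem \ref{t3}. On the remaining range $|\widehat G(t)|\le Ce^{-t^2/4}$, which contributes an exponentially small amount. The contribution of $\widehat F$ there is at most
\[
\int_{\delta\le|\theta|\le Rn^{(a-1)/2}}\|\bP_\theta^n\|\frac{{\rm d}\theta}{|\theta|}=o(n^{-a/2}),
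\]
by Lemmas \ref{ld} and \ref{lint}. All these bounds are uniform in $g$. Split a general $g$ into four non-negative parts and recall that $\|\bP^n-\bPi\|$ decays exponentially. We obtain
\[
\limsup_{n\to\infty}\,n^{a/2}\sup_z\|\bK_{n,z}-\bG_n(z)\|\le C/R,
\]
with $C$ independent of $R$. Letting $R\to\infty$ proves (\ref{E}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}, necessity]
Assume (\ref{E}) and denote its left side by $\varepsilon_n$. Multiplying $f$ by a positive constant does not affect (U), (M) or (D), so we take $\sigma=1$.

{\em Step 1: condition {\rm(U)} and two estimates.} Letting $z\to\infty$ gives $\|\bP^n-\bPi\|\le\varepsilon_n$, which proves (U). Taking $g=1$ and $z=\pm A$, $A\ge1$, gives
\begin{equation}\label{tails}
\big\|\Prob_\cdot[\,|S_n|>A\sqrt n\,]\big\|\le2\varepsilon_n+Ce^{-A^2/4}.
\end{equation}
For a Schwartz function $H$ let $(\bK_n[H]g)(x)=\E_x[H(S_n/\sqrt n)g(\xi_n)]$. This equals $-\int H'(z)(\bK_{n,z}g)(x)\,{\rm d}z$. Fubini's theorem and integration by parts give
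\begin{equation}\label{test}
\Big\|\bK_n[H]-\int H(z)\bG_n'(z)\,{\rm d}z\Big\|\le\varepsilon_n\int|H'(z)|\,{\rm d}z .
\end{equation}
Take $H(z)=e^{itz}\chi(z/A)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. In view of (\ref{tails}),
\begin{equation}\label{four}
\|\bP^n_{t/\sqrt n}-\widehat\bG_n(t)\|\le C\varepsilon_n(1+A|t|)+Ce^{-A^2/4},\qquad t\in\R,\ A\ge1 .
\end{equation}
Note that $e^{t^2/2}\widehat\bG_n(t)-\bPi$ is a sum over $1\le m\le a$ of fixed polynomials in $t$ multiplied by $n^{-m/2}$.

{\em Step 2: condition {\rm(D)}.} Suppose that (D) fails. Then there are $\theta_j$ and $n_j\to\infty$ such that
\[
c\le|\theta_j|\le Cn_j^{(a-1)/2},\qquad r(\theta_j)^{n_j}\ge c .
\]
Indeed, if $r(\theta)=1$ for some $\theta\ne0$, take $\theta_j=\theta$ and $n_j=j$. Otherwise $a>1$, and $\theta_j^2(1-r(\theta_j))^{a-1}$ is bounded along a sequence with $|\theta_j|\to\infty$. In this case take $n_j=\lceil|\theta_j|^{2/(a-1)}\rceil$, so that $1-r(\theta_j)\le C/n_j$.

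For $t_j=\theta_j\sqrt{n_j}$ we have $\widehat\bG_{n_j}(t_j)\to0$ and $\varepsilon_{n_j}|t_j|\to0$. Since $\|\bP_\theta^n\|\ge r(\theta)^n$, (\ref{four}) gives $c\le Ce^{-A^2/4}$ for every $A\ge1$. This is impossible.

{\em Step 3: conditional moments below order $a$.} Put $A_n=2\sqrt{a\ln n}$ and $y_n=A_n\sqrt n$. We have
\[
\Prob_x[\,|X_1|>2y_{n+1}]\le\Prob_x[\,|S_{n+1}|>y_{n+1}]+\Prob_x[\,|S_{n+1}-X_1|>y_n].
\]
By the Markov property and (\ref{tails}), the right side is $O(n^{-a/2})$ in $L^\infty$. Hence $\|\bP1_{\{|f|>t\}}\|=O(t^{-a}\ln^{a/2}t)$. So (\ref{T}) holds, and Lemma \ref{lpert} applies.

{\em Step 4: the eigenvalue.} Apply the operators in (\ref{four}), with $A=A_n$, to the function $1$ and integrate against $\pi$. By (\ref{dec}), uniformly for $|t|\le2$ and with $\theta=t/\sqrt n$,
\[
e^{t^2/2}\lambda(\theta)^n\tau(\theta)=1+\sum_{1\le m<a}n^{-m/2}w_m(t)+O\big(n^{-a/2}\sqrt{\ln n}\big),
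\]
where the $w_m$ are polynomials. The function $t^2/2+n\ln\lambda(\theta)+\ln\tau(\theta)$ is continuous in $t$ and vanishes at $0$. For large $n$ it is therefore the principal logarithm of the right side. Since $\ln\tau\in\cP^a$ by Lemma \ref{lpert}(a), we get
\[
\ln\lambda(t/\sqrt n)=\sum_{0\le m<a}n^{-1-m/2}q_m(t)+O\big(n^{-1-a/2}\sqrt{\ln n}\big),\qquad|t|\le2,
\]
with polynomials $q_m$ and $q_0(t)=-t^2/2$. Comparing $(t,n)$ with $(2t,4n)$ for $|t|\le1$ shows that $q_m(2t)=2^{m+2}q_m(t)$. So $q_m$ is a multiple of $t^{m+2}$. For small $\theta\neq0$ choose $n=\lceil\theta^{-2}\rceil$ and $t=\theta\sqrt n$. Then
\[
\ln\lambda(\theta)=\sum_{0\le m<a}q_m(\theta)+O\big(|\theta|^{a+2}\sqrt{\ln(1/|\theta|)}\big).
\]
Thus $\lambda\in\cP^{(a+2)-}$ and $\ln\lambda(\theta)=-\theta^2/2+o(\theta^2)$.

{\em Step 5: stationary moments below order $a+2$.} By Step 4 and Lemma \ref{lpert}(a), $\varphi\in\cP^{(a+1)-}$ and $\varphi=1+o(\theta)$. By Lemma \ref{ltail}, $s=\sup\{b:\pi|f|^b<\infty\}$ is at least $a+1$, and so $\pi f=0$. If $s<a+2$, Lemma \ref{leig} gives $\varphi\in\cP^{b-}$ with $b=\min(a+2,s+a/s)>s$. By Lemma \ref{ltail} this contradicts the definition of $s$. Hence $s\ge a+2$, and Lemmas \ref{lpert} and \ref{leig} give
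\begin{equation}\label{smooth}
\lambda-\varphi\in\cP^{a+2},\qquad\bPi_\theta1-\bZ\bP_\theta1\in\cP^a .
\end{equation}

{\em Step 6: the exact orders.} By (\ref{exp}) we can write $\varphi=p+\rho$ and $\bP_\theta1=p_1+\rho_1$, where $p$ and $p_1$ are polynomials and
\begin{equation}\label{rho}
\rho(\theta)=O(|\theta|^{b+2}),\qquad\|\rho_1(\theta)\|=O(|\theta|^b)\qquad\mbox{for every }b<a .
\end{equation}
By (\ref{smooth}) and (\ref{rho}), $\ln\lambda-\rho\in\cP^{a+2}$ and $\bPi_\theta1-\bZ\rho_1\in\cP^a$. The expansions of these two functions begin with $-\theta^2/2$ and $1$, respectively.

Insert them in (\ref{dec}) with $\theta=t/\sqrt n$, $t$ in a compact set. Both $n\rho(\theta)$ and $\rho_1(\theta)$ are $O(n^{-b/2})$ for every $b<a$. So a product of two of them, or of one of them and a term $O(n^{-1/2})$, is $o(n^{-a/2})$. Therefore
\[
e^{t^2/2}\bP^n_{t/\sqrt n}1=\sum_{0\le m\le a}n^{-m/2}W_m(t)+R_n(t)+o(n^{-a/2})
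\]
in $L^\infty$, locally uniformly in $t$, where the $W_m$ are polynomials with coefficients in $L^\infty$ and
\[
R_n(t)=n\rho(t/\sqrt n)+\bZ\rho_1(t/\sqrt n).
\]
For $\psi\in C_c^\infty$, apply (\ref{test}) to $H(z)=\int\psi(t)e^{t^2/2}e^{itz}{\rm d}t$. This gives
\[
\int\psi R_n\,{\rm d}t=\sum_{0\le m\le a}n^{-m/2}\int\psi\widetilde W_m\,{\rm d}t+o(n^{-a/2}),
\]
with polynomials $\widetilde W_m$ that do not depend on $\psi$. By (\ref{rho}), $\widetilde W_m=0$ for $m<a$. Hence $n^{a/2}R_n$ converges weakly to a polynomial.

We now separate the two terms of $R_n$. The function $\pi\bZ\rho_1=\pi\rho_1=\varphi-\pi p_1$ belongs to $\cP^a$ and is $O(|\theta|^b)$ for every $b<a$. So $n^{a/2}\pi\rho_1(t/\sqrt n)$ converges locally uniformly to a polynomial. Applying $\pi$ to $n^{a/2}R_n$, we see that $n^{(a+2)/2}\rho(t/\sqrt n)$ converges weakly to a polynomial. Subtracting this term and applying $\bZ^{-1}$, we find the same for $n^{a/2}\rho_1(t/\sqrt n)$. By Lemma \ref{ltail}, $\pi$ has property $M(a+2)$ and $\bP$ has property $M(a)$. This proves (M).

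The formulas for $\sigma$ and $\bA_{m,z}$ follow from the sufficiency part and the uniqueness of the expansion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(i) The operator $\bP$ contracts the essential oscillation of a real function by the factor $1-\alpha$. Also, $\pi g$ lies between the essential bounds of $\bP^ng$. So (U) holds.

Let $\eta$ be the expectation in (\ref{d}) for some $u,\omega$. The stationary law of $(\xi_0,\xi_1)$ dominates $\alpha\,\pi\otimes\nu$, whence $\Var\,u\le\eta/\alpha$. For $w=e^{i\theta f}u$ we have $\sqrt{\Var\,w}\le\sqrt{\Var\,u}+\sqrt\eta$. Since $e^{i\theta f}=w\bar u$,
\[
1-|\varphi(\theta)|^2\le\|w\bar u-\pi w\,\pi\bar u\|_2^2\le\big(\sqrt{\Var\,w}+\sqrt{\Var\,u}\big)^2\le9\eta/\alpha .
\]
With (\ref{sub}) and Lemma \ref{ld}, this shows that $1-r$ and $1-|\varphi|$ are comparable on $\R$. So (D) is equivalent to (\ref{Dphi}), and Theorem \ref{t1} applies.

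(ii) Condition $(\Psi)$ gives $\alpha\mu\le\pi\le\beta\mu$. The quantities $1-|\varphi|^2$ and $1-|\widehat\mu_f|^2$ are the variances of $e^{i\theta f}$ under $\pi$ and $\mu$, so they are comparable. Moreover $\|\bP h\|\le(\beta/\alpha)\,\pi h$ for $h\ge0$. Hence $\pi|f|^a<\infty$ already implies that $\bP$ has property $M(a)$. Now apply (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
The condition $\|\Lambda(|f|^b1_{\{|f|>t\}})\|\to0$ implies property $M(b)$. If $b$ is an even integer the converse holds too, by Cauchy's criterion and monotone convergence. So (\ref{simple}) implies (M), and is equivalent to it for even $k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Let $D(y)$ be the maximum in the statement. We have
\[
1-|\varphi(\theta)|^2=\sum_{j,l}\pi_j\pi_l\big(1-\cos\theta(f(j)-f(l))\big),
\]
and all the stationary weights $\pi_j$ are positive. So $1-|\varphi(2\pi y)|$ is comparable to $D(y)^2$. If $D$ vanishes at some $y>0$, it vanishes at all integer multiples of $y$. The criterion therefore follows from Theorem \ref{t2}.

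The criterion fails for constant $f$. Otherwise we relabel the states and rescale so that $f(2)-f(1)=1$, which leaves the $N-2$ parameters $f(j)-f(1)$, $j\ge3$. By Dirichlet's theorem, $D(q)\le q^{-1/(N-2)}$ for infinitely many positive integers $q$. So the criterion fails for $a=N-1$. By the Borel--Cantelli lemma, for almost all values of the parameters and every $\varepsilon>0$, we have $D(q)\ge q^{-1/(N-2)-\varepsilon}$ for all large integers $q$. If $q$ is the integer nearest to $y$, then $|y-q|\le D(y)$, and hence $D(q)\le CD(y)$. Thus the criterion holds for $1<a<N-1$. An expansion of any such order contains the one of order $1$.
\end{proof}

\section*{References}
\begingroup
\small\parindent0pt\parskip3pt

Bickel, P.J., Robinson, J., 1982. Edgeworth expansions and smoothness. Ann. Probab. 10, 500--503.

Bobkov, S.G., 2018. Central limit theorem and Diophantine approximations. J. Theoret. Probab. 31, 2390--2411.

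Dolgopyat, D., Fernando, K., 2023. An error term in the central limit theorem for sums of discrete random variables. Int. Math. Res. Not.

Dolgopyat, D., Hafouta, Y., 2023. A Berry--Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. Probab. Theory Related Fields 186. arXiv:2111.03738.

Dolgopyat, D., Sarig, O., 2023. Local Limit Theorems for Inhomogeneous Markov Chains. Lecture Notes in Math. 2331, Springer, Cham.

Fernando, K., Liverani, C., 2021. Edgeworth expansions for weakly dependent random variables. Ann. Inst. H. Poincar\'e Probab. Statist. 57. arXiv:1803.07667.

Fernando, K., P\`ene, F., 2022. Expansions in the local and the central limit theorems for dynamical systems. Comm. Math. Phys. 389. arXiv:2008.08726.

Gou\"ezel, S., 2010. Characterization of weak convergence of Birkhoff sums for Gibbs--Markov maps. Israel J. Math. 180, 1--41.

Hafouta, Y., Pathirana, L., Williams, B., 2026. Local limit theorems and Edgeworth expansions for some classes of inhomogeneous Markov chains. arXiv:2611.20233.

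Herv\'e, L., P\`ene, F., 2010. The Nagaev--Guivarc'h method via the Keller--Liverani theorem. Bull. Soc. Math. France 138, 415--489.

Ibragimov, I.A., 1967. On the Chebyshev--Cram\'er asymptotic expansions. Theory Probab. Appl. 12, 455--469.

Nagaev, S.V., 1957. Some limit theorems for stationary Markov chains. Teor. Veroyatnost. i Primenen. 2, 389--416.

Nagaev, S.V., 1961. More exact statements of limit theorems for homogeneous Markov chains. Teor. Veroyatnost. i Primenen. 6, 67--86.

P\`ene, F., 2024. Probabilistic limit theorems via the operator perturbation method, under optimal moment assumptions. Ann. Inst. H. Poincar\'e Probab. Statist. 60, no.~3. doi:10.1214/23-AIHP1374.

Petrov, V.V., 1975. Sums of Independent Random Variables. Springer, Berlin.

Pitman, E.J.G., 1956. On the derivatives of a characteristic function at the origin. Ann. Math. Statist. 27, 1156--1160.

Szewczak, Z.S., 2008. Edgeworth expansions in operator form. Statist. Probab. Lett. 78. arXiv:0712.4199.

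\endgroup
\end{document}
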